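# How Far Near-Linear Sparsification Extends Beyond Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Khanna, Putterman, and Sudan (2026) showed that the energy $\sum_{uv\in E}|x_u-x_v|^p$ of a graph has near-linear sparsifiers for every fixed $p$. General linear forms in $n$ variables can require about $n^{p/2}$ terms when $p>2$. We study how far their theorem extends to terms that read $r$ variables each, and prove bounds from both sides.

1. Already for $r=3$, the short-cycle principle behind the theorem fails. We construct $\Omega(n2^{\sqrt{\log n}})$ forms $x_u+x_v+x_w$ such that, for every $p\ge 2\sqrt{\log n}$, deleting any one of them forces $\ell_p$-distortion $2^{\Omega(\sqrt{\log n})}$. For fixed $p\ge2$, $r\ge3$, $\epsilon\le1/4$ and $n\ge(r/\epsilon)^{3p}$, a $(1\pm\epsilon)$-sparsifier can require $\Omega(nr^{p-2}\epsilon^{-p})$ terms.
2. For fixed $r$ and $p\ge2$, the last bound is tight up to a factor $n^{o(1)}\,\mathrm{polylog}(1/\epsilon)$. Every sum of $p$-th powers of seminorms on $r$ variables each, with arbitrary real coefficients, has a sparsifier with $n^{1+o(1)}\epsilon^{-p}\,\mathrm{polylog}(1/\epsilon)$ terms.

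The upper bound is existential. It rests on a replacement for short cycles: for fixed $r$, among any $n^{1+o(1)}$ vectors in $\mathbb R^n$ with $r$ nonzero entries each, one is a combination of the others with coefficients of $\ell_1$-norm $n^{o(1)}$.

## 1 Introduction

Given seminorms $N_1,\dots,N_m$ on $\mathbb R^n$, the *$p$-energy* of $x$ is $\mathcal E(x)=\sum_e N_e(x)^p$. A *$(1\pm\epsilon)$-sparsifier* is a vector of weights $w\ge0$ such that
$$\sum_e w_eN_e(x)^p\in(1\pm\epsilon)\,\mathcal E(x)\qquad\text{for all }x\in\mathbb R^n.$$
Its size is the number of nonzero weights. The energy has *arity $r$* if each $N_e$ depends on at most $r$ coordinates. In this work we determine the worst-case size for every fixed $r\ge3$ and $p\ge2$, up to a factor $n^{o(1)}\mathrm{polylog}(1/\epsilon)$, when $n\ge\mathrm{poly}(1/\epsilon)$.

### 1.1 Background

The basic case is that of linear forms, $N_e(x)=|\langle a_e,x\rangle|$. For $p>2$ and constant $\epsilon$, $\widetilde O(n^{p/2})$ terms suffice [BLM89], and this exponent is necessary [LWW21]. See [JLLS23] for sums of norms and [DKM26] for recent work on general subspaces.

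Khanna, Putterman, and Sudan [KPS26] showed that graphs behave much better. Using their theory of continuous-valued non-redundancy, they obtained sparsifiers with $n\cdot\mathrm{poly}(\log^pn,\epsilon^{-p})$ edges for $N_{uv}(x)=|x_u-x_v|$. By a reduction to graphs, they obtained a similar bound for the hypergraph terms $\max_{u,v\in e}|x_u-x_v|$ of any arity.

**From Cycles to Domination.** Their proof uses the fact that any $Cn$ edges contain a cycle of length $O(\log n)$. Around a cycle, each potential difference is controlled by the others. The following definition isolates this property.

**Definition.** A vector $a$ is *$K$-dominated* by vectors $(a_f)$ if $a=\sum_fc_fa_f$ with $\sum_f|c_f|\le K$. A vector is *$r$-sparse* if it has at most $r$ nonzero entries. Let $T_r(n)$ be the least positive integer $T$ such that any $Tn$ $r$-sparse vectors in $\mathbb R^n$ include one that is $T$-dominated by the others.

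**Barriers Beyond Graphs.** Energies of bounded arity include second differences, coboundaries of simplicial complexes of fixed dimension, and rigidity matrices. They present two new difficulties.

First, short dependencies disappear. For $\eta<1/2$, there are systems of $n^{1+\eta}$ ternary forms in which every dependency has polynomial length (see [GKM22] for the analogous question over $\mathbb F_2$). Second, the coefficients are unrestricted. Heavily weighted ternary forms can enforce an arbitrary linear circuit, so the remaining forms may act as dense ones.

To our knowledge, the best general bound for linear forms of arity $r\ge3$ was $\widetilde O(n^{\min(r,p/2)})$. This leaves the following question.

> *At what arity does near-linear sparsification of higher powers break down?*

### 1.2 Our Contributions

#### 1.2.1 Lower Bounds

For linear forms, write $y(x)=(\langle a_e,x\rangle)_e$. Row multipliers $w\ge0$ have *$\ell_p$-distortion $\kappa$* if
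$$\|y(x)\|_p\le\|(w_ey_e(x))_e\|_p\le\kappa\|y(x)\|_p\qquad\text{for all }x.$$

**Theorem 1.1.** *Let $r\ge3$.*

*(a) Let $d\ge2$, $h\ge1$ and $n\ge(rd)^{2h}$ be integers. There are at least $nd/(2r)$ $r$-sparse vectors in $\{0,1\}^n$ such that, for every $p\in[1,\infty]$, any multipliers that delete at least one vector have $\ell_p$-distortion at least*
$$\frac12\Big(\frac{r-1}{(rd)^{1/p}}\Big)^h .$$
*None of these vectors is $K$-dominated by the others with $K<(r-1)^h$.*

*(b) Let $2\le p<\infty$, $0<\epsilon\le1/4$ and $n\ge(r/\epsilon)^{3p}$. There are $r$-sparse vectors in $\{0,1\}^n$ for which every $(1\pm\epsilon)$-sparsifier of the $p$-energy has size $\Omega_p(nr^{p-2}\epsilon^{-p})$.*

Part (b) shows that the independence of arity in the hypergraph theorem of [KPS26] does not carry over to linear forms. In part (a), taking $r=3$, $d=\lfloor2^{\sqrt{\log n}}/3\rfloor$ and $h=\lfloor\sqrt{\log n}/2\rfloor$ gives the following.

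**Corollary 1.2.** *There are $\Omega(n2^{\sqrt{\log n}})$ forms $x_u+x_v+x_w$ such that, for every $p\in[2\sqrt{\log n},\infty]$, deleting any one forces $\ell_p$-distortion $\Omega(2^{\sqrt{\log n}/4})$.*

For graphs and $p=\infty$, by contrast, a spanner with $O(n)$ edges has distortion $O(\log n)$ [ADD+93].

#### 1.2.2 Nearly Matching Upper Bounds

These examples lose less than a polynomial factor in $n$ at bounded arity. Our main result shows that the same holds for every example.

**Theorem 1.3.** *There is an absolute constant $C$ with the following property. Let $r\ge2$, $0<\eta\le1/2$ and $m^{1-\eta}\ge4rn$. Among any $m$ $r$-sparse vectors in $\mathbb R^n$, one is $K$-dominated by the others, where*
$$\log K\le\big(C\,2^r\eta^{-1}\log\log m\big)^{r(r-1)/2}.$$

**Corollary 1.4.** *For fixed $r\ge3$ and large $n$,*
$$2^{\Omega(\sqrt{\log n})}\le T_r(n)\le2^{O((\log n)^{1-1/r^2})}.$$
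*The upper bound holds for all fixed $r\ge2$ and all $n\ge2$.*

**Theorem 1.5.** *Fix $r\ge2$ and $2\le p<\infty$. For all $n\ge2$ and $0<\epsilon\le1/2$, every $p$-energy of arity $r$ on $\mathbb R^n$ has a $(1\pm\epsilon)$-sparsifier of size*
$$n\cdot2^{O((\log n)^{1-1/r^2})}\cdot\epsilon^{-p}\log^{3p+1}(1/\epsilon).$$

Thus, for fixed $p>2$ and fixed $\epsilon\le1/4$, size $n^{1+o(1)}$ is achievable at every bounded arity. By Theorem 1.1(b), it is not achievable at arity $n^{\Omega(1)}$.

Some questions remain open. The exponents in Corollary 1.4 do not match. We do not know whether the factor $n^{o(1)}$ in Theorem 1.5 is needed for fixed $p$; for graphs, [KPS26] has a better dependence on $n$. We make no claim about efficient constructions.

### 1.3 Technical Overview

**The lower bounds.** In a hypergraph of high girth, a violated equation can be repaired by splitting the correction among $r-1$ new variables. For $r\ge3$ the error decays geometrically with depth. Such tree vectors are known from work on sparse parity-check matrices [GMM21]; see also the girth bound in [FWK05].

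**The domination theorem.** The column space of an $r$-sparse matrix lies in a sum $V_1+\dots+V_r$, where each $V_i$ is spanned by disjointly supported vectors. If the projection onto this sum has small $\ell_\infty\to\ell_\infty$ norm, a typical row of the projection gives the required dependency. We arrange this in three steps.

1. We choose a measure on the rows that maximizes an entropy functional. This forces small-set expansion between every two groups of variable positions, and hence a Schatten norm bound. The link between small-set expansion and few large eigenvalues is in the spirit of [ABS15].
2. We apply Möbius inversion to the projections onto the partial sums of the $V_i$. An exact identity bounds each term by products of lower-order terms, with no condition number. The model is the cluster expansion of $N$-body operators [RS78, §XIII.5].
3. The resulting induction needs these terms to be evenly spread over the rows. We obtain this by scaling down a small fraction of the mass, as [CLM+15] does for leverage scores. Here the scaling comes from Brouwer's theorem.

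**The sparsifier.** We set aside many disjoint dominating sets, as in the spanner bundles of [KX16], and halve the remaining terms. The analysis uses Maurey's sampling method and a short chaining argument. No result of [KPS26] is used in the proofs.

## 2 Preliminaries

Logarithms are in base 2.

### 2.1 Operators

Let $\mu$ be a positive measure on a finite set. An operator $G$ on $L_2(\mu)$ has a kernel defined by $(Gy)(e)=\sum_fG(e,f)y(f)\mu(f)$. Thus
$$\operatorname{tr}G=\sum_e\mu(e)G(e,e),\qquad\|G\|_{\infty\to\infty}=\max_e\sum_f|G(e,f)|\mu(f).$$
We write $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$ for the singular values, $\|G\|=\sigma_1(G)$, and $\|G\|_{S_t}=(\sum_l\sigma_l(G)^t)^{1/t}$. We use three standard facts.

- $\sigma_l(G+G')\le\sigma_l(G)+\|G'\|$.
- (Weyl) The eigenvalues $\lambda_l$ of $G$ satisfy $\sum_l|\lambda_l|^t\le\|G\|_{S_t}^t$ for $t\ge1$.
- If $|G(e,f)|\le G'(e,f)$ for all $e,f$, then $\|G\|_{S_{2k}}\le\|G'\|_{S_{2k}}$ for every integer $k\ge1$. This follows by expanding $\operatorname{tr}(G^*G)^k$.

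### 2.2 Concentration Bound

**Claim 2.1.** *Let $p\ge2$, $q=p/(p-1)$ and $u>0$. For any vector $v$ and independent uniform signs $\xi_e$,*
$$\Pr\Big[\Big|\sum_e\xi_ev_e\Big|>3u^{1/p}\|v\|_q\Big]\le2\exp(-2u).$$

*Proof.* Assume $\|v\|_q=1$. The entries of magnitude above $u^{-1/q}$ have $\ell_1$-norm at most $u^{1/p}$. The others have squared $\ell_2$-norm at most $u^{2/p-1}$. Apply Hoeffding's inequality to the latter with threshold $2u^{1/p}$. ∎

## 3 Warming-Up: Lower Bounds from High Girth

Cycles in hypergraphs are Berge cycles. In particular, two edges that share two vertices form a cycle of length 2.

**Claim 3.1.** *Let $d,g\ge2$ and $n\ge(rd)^g$. There is an $r$-uniform hypergraph on $n$ vertices with maximum degree $d$, no cycle of length at most $g$, and at least $n/2$ vertices of degree $d$.*

*Proof.* For as long as possible, add an edge on $r$ vertices that have degree below $d$ and pairwise distance at least $g$. This creates no cycle of length at most $g$. At the end, the vertices of degree below $d$ are covered by $r-1$ balls of radius $g-1$. They number at most $(r-1)(rd)^{g-1}\le n/2$. ∎

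In both parts of Theorem 1.1, the vectors are the edge indicators of this hypergraph. There are at least $nd/(2r)$ of them.

*Proof of Theorem 1.1(a).* Take $g=2h$ and fix an edge $e$. Set $x_v=r^{-1}(1-r)^{-j}$ if $v$ is at distance $j\le h-1$ from $e$, and $x_v=0$ otherwise. Then $y_e(x)=1$.

Let $f\ne e$ be an edge whose nearest vertex to $e$ is at distance $j\le h-1$. This vertex is unique. Otherwise, two such vertices would be joined by a path of at most $2j+1$ edges avoiding $f$, giving a cycle of length at most $2h$. The other $r-1$ vertices of $f$ are therefore at distance $j+1$.

It follows that $y_f(x)=0$ when $j\le h-2$. At most $(rd)^h$ edges have $j=h-1$, and each has $|y_f(x)|\le(r-1)^{-h}$. All farther edges have value zero. This proves the claim about domination, and shows that
$$\|(y_f(x))_{f\ne e}\|_p\le\delta:=\big((rd)^{1/p}/(r-1)\big)^h.$$

We may assume $\delta\le1$. Suppose $w$ has distortion $\kappa$. Testing on the vector $x$ built from $e$ gives $w_e\le2\kappa$, and this holds for every $e$. If some $w_e$ is zero, the same test gives $1\le2\kappa\delta$. ∎

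*Proof of Theorem 1.1(b).* Take $\delta=4\epsilon$, $d=\lfloor(r-1)^{p-1}\delta^{-p}\rfloor\ge2$ and $g=3$. Then $n\ge(rd)^3$.

Suppose a sparsifier deletes at least half of the edges at a vertex $u$ of degree $d$. Let $Z$ consist of the other vertices of these deleted edges, and put
$$x^\pm=\mathbf 1_u\pm\tfrac{\delta}{r-1}\mathbf 1_Z.$$
Retained edges at $u$ have value 1 on both vectors. An edge avoiding $u$ meets $Z$ at most once, so its absolute value is the same on both. The sparsifier thus assigns $x^+$ and $x^-$ the same energy.

The true energies satisfy $\mathcal E(x^-)\le d+d^2(r-1)^{1-p}\delta^p\le2d$ and
$$\mathcal E(x^+)-\mathcal E(x^-)\ge\tfrac d2\big((1+\delta)^p-(1-\delta)^p\big)\ge8\epsilon d>\tfrac{2\epsilon}{1-\epsilon}\,\mathcal E(x^-).$$
This is a contradiction. So the sparsifier retains at least $nd/(4r)$ edges. ∎

## 4 A Domination Theorem for Sparse Vectors

In this section we prove Theorem 1.3. Write
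$$\langle a_e,x\rangle=\sum_{i=1}^r\alpha_i(e)\,x_{\pi_i(e)},\qquad e\in[m],$$
where $\pi_i:[m]\to[n]$ and zero coefficients are allowed. Set
$$\theta=2^{-r}\eta,\qquad k=\lceil\theta^{-1}\log\log m\rceil.$$

Let $\Omega\subseteq[m]$ and $\emptyset\ne J\subseteq[r]$. Join $e,f\in\Omega$ if $\pi_i(e)=\pi_i(f)$ for some $i\in J$, and let $P_J^\Omega$ be the partition of $\Omega$ into connected components. If $I\subseteq J$, then $P_I^\Omega$ refines $P_J^\Omega$. We write $P(e)$ for the block of $P$ containing $e$, and $\mu_X$ for a measure $\mu$ conditioned on $X$.

### 4.1 Finding an Expanding Measure

**Lemma 4.1.** *There is a probability measure $\mu$ with support $\Omega\subseteq[m]$ such that, writing $P_J=P_J^\Omega$:*

1. *$m^{-2}\le\mu(e)\le m^{-(1-\eta)}$ for all $e\in\Omega$.*
2. *Let $A,B\subseteq[r]$ be nonempty and let $X\in P_{A\cup B}$. If $S\subseteq X$ is a union of $P_A$-blocks and $S'\subseteq X$ is a union of $P_B$-blocks, then*
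$$\mu_X(S\cap S')\le\mu_X(S\cup S')^{1+\theta}.$$

*Proof.* Let $H$ denote entropy, and let $H(\mu\mid P)=-\sum_e\mu(e)\log\frac{\mu(e)}{\mu(P(e))}$. Choose $\Omega$, and a probability measure $\mu$ on it, to maximize
$$F=H(\mu)-\theta\sum_{J\ne\emptyset}H(\mu\mid P_J^\Omega).$$
The maximum exists by compactness. Refining a partition cannot increase conditional entropy, so we may take $\Omega=\operatorname{supp}\mu$. Comparison with the uniform measure on $[m]$ gives $(1-\eta)\log m\le F\le\log m$.

Up to an additive constant, the derivative of $F$ in $\mu(e)$ is
$$\varphi(e)=-\log\mu(e)+\theta\sum_J\log\frac{\mu(e)}{\mu(P_J(e))}.$$
Hence $\varphi$ is constant on $\Omega$. Its $\mu$-average is $F$, so $\varphi\equiv F$. Item 1 now follows from
$$(1-\eta)\log\tfrac1{\mu(e)}\le\varphi(e)\le\log\tfrac1{\mu(e)}.$$

Let $\nu$ be any probability measure on $\Omega$, and put $P'_J=P_J^{\operatorname{supp}\nu}$. Nonnegativity of relative entropy within each block gives
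$$F=\sum_e\nu(e)\varphi(e)\le H(\nu)+\mathrm{KL}(\nu\|\mu)-\theta\sum_JH(\nu\mid P_J).$$
By maximality, $F\ge H(\nu)-\theta\sum_JH(\nu\mid P_J')$. Therefore
$$\theta\sum_J\big(H(\nu\mid P_J)-H(\nu\mid P'_J)\big)\le\mathrm{KL}(\nu\|\mu).\tag{1}$$
Each summand is the entropy of the $P'_J$-block given the $P_J$-block, so it is nonnegative.

For item 2, let $\beta=\mu_X(S\cap S')$ and $\gamma=\mu_X(S\cup S')$. We may assume $\beta>0$. Obtain $\nu$ from $\mu$ by setting it to zero on $S\triangle S'$ and multiplying it by $\gamma/\beta$ on $S\cap S'$. Then $\mathrm{KL}(\nu\|\mu)=\mu(X)\gamma\log(\gamma/\beta)$.

On $\operatorname{supp}\nu$, both $S$ and $S'$ coincide with $S\cap S'$. This set is therefore a union of $P'_{A\cup B}$-blocks, and its $\nu_X$-measure is $\gamma$. So the summand for $J=A\cup B$ in (1) is at least $\mu(X)\gamma\log(1/\gamma)$. We conclude that $\theta\log(1/\gamma)\le\log(\gamma/\beta)$. ∎

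Fix this $\mu$. Let $M_A$ be the operator that averages over $P_A$-blocks. Its kernel is
$$M_A(e,f)=\mathbf 1[f\in P_A(e)]/\mu(P_A(e)).$$

**Lemma 4.2.** *On every block $X\in P_{A\cup B}$, we have $\|M_AM_B\|_{S_{2k}}\le24$.*

*Proof.* Work in $L_2(\mu_X)$, and write $[y]_q=\sup_{\lambda>0}\lambda\,\mu_X(|y|>\lambda)^{1/q}$. Let $q\ge2$ and $q'=(1+\theta)q$. We first show that
$$[M_By]_{q'}\le12\,[y]_q\qquad\text{whenever $y$ is constant on $P_A$-blocks.}\tag{2}$$

Assume $[y]_q=1$. Let $S'=\{|M_By|>\lambda\}$ have measure $b>0$. The set $S_u=\{|y|>u\}$ has measure at most $u^{-q}$. According to which of $S_u$ and $S'$ is larger, Lemma 4.1 bounds $\mu_X(S_u\cap S')$ by
$$\min(b,4u^{-q'})\qquad\text{or}\qquad\min(4b^{1+\theta},u^{-q}).$$
For $q\ge2$ we have $\int_0^\infty\min(c,c'u^{-q})\,du\le2c^{1-1/q}c'^{1/q}$. Thus
$$\lambda b\le\int_{S'}|y|\,d\mu_X=\int_0^\infty\mu_X(S_u\cap S')\,du\le4b^{1-1/q'}+8b^{(1+\theta)(1-1/q)}\le12b^{1-1/q'}.$$
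The last step uses $(1+\theta)(1-1/q)\ge1-1/q'$, which holds for $q\ge2$. This proves (2). The same bound holds with $A$ and $B$ exchanged.

Let $R=\cdots M_AM_BM_A$ have $k+1$ alternating factors. Starting from $[M_Ay]_2\le\|y\|_2$ and applying (2) $k$ times gives $[Ry]_q\le12^k\|y\|_2$, where $q=2(1+\theta)^k\ge2\log m$. Every atom has mass at least $m^{-2}$, so $\|Ry\|_\infty\le2\cdot12^k\|y\|_2$.

Each row of the kernel of $R$ therefore has $L_2(\mu_X)$-norm at most $2\cdot12^k$. Hence
$$\|M_AM_B\|_{S_{2k}}^{2k}=\operatorname{tr}(M_AM_BM_A)^k=\operatorname{tr}R^*R\le4\cdot12^{2k}\le24^{2k}.\qquad∎$$

### 4.2 Decomposing the Projections

Given a row scaling $s\in[0,1]^\Omega$, define subspaces of $L_2(\mu)$ by
$$V_i=\{e\mapsto s(e)\alpha_i(e)x_{\pi_i(e)}:x\in\mathbb R^n\},\qquad V_J=\sum_{i\in J}V_i.$$
Let $\Pi_J$ be the orthogonal projection onto $V_J$, with $\Pi_\emptyset=0$. Define
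$$\Delta_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\Pi_I,\qquad\text{so that}\qquad\Pi_J=\sum_{I\subseteq J}\Delta_I.$$
The operator $\Delta_J$ is self-adjoint, has norm at most $2^r$, and has range in $V_J$.

Each $V_i$ is spanned by vectors supported on single fibers of $\pi_i$. So for $I\subseteq J$, both $\Pi_I$ and $\Delta_I$ are block-diagonal with respect to $P_J$.

**Lemma 4.3.** *Let $|J|\ge2$ and $t\ge1$. On every block of $P_J$,*
$$\|\Delta_J\|_{S_t}\le8^r\max\{\|\Delta_A\Delta_B\|_{S_t}:A,B\subsetneq J,\ A\cup B=J\}.$$

*Proof.* Restrict all spaces and operators to the block. Fix $A\subsetneq J$. Expanding each projection in the $\Delta_B$ gives
$$\sum_{I:\,A\subseteq I\subseteq J}(-1)^{|J\setminus I|}\Pi_I=\sum_{B\subseteq J:\,A\cup B=J}\Delta_B.$$
Multiply on the left by $\Delta_A$. Since $\Delta_A\Pi_I=\Delta_A$ for $I\supseteq A$, and $A\ne J$, the left side becomes zero. Separating the term $B=J$ on the right yields
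$$\Delta_A\Delta_J=-\sum_{B\subsetneq J:\,A\cup B=J}\Delta_A\Delta_B.\tag{3}$$

Let $I$ and $B$ now range over nonempty proper subsets of $J$. Define a map $\Gamma$ and a block matrix $\mathcal C$ by
$$\Gamma y=(\Pi_By)_B,\qquad\mathcal C_{I,B}=-\sum_{A\subseteq I:\,A\cup B=J}\Delta_A\Delta_B.$$
Summing (3) over $A\subseteq I$ and using $\Delta_B=\Delta_B\Pi_B$ gives $\Gamma\Delta_J=\mathcal C\Gamma$.

The map $\Gamma$ is injective on $V_J$, because a vector in its kernel is orthogonal to $V_i$ for every $i\in J$. So the nonzero eigenvalues of $\Delta_J$, with multiplicity, are eigenvalues of $\mathcal C$. Weyl's inequality gives $\|\Delta_J\|_{S_t}\le\|\mathcal C\|_{S_t}$. Finally, $\mathcal C$ is a sum of at most $8^r$ matrices, each with a single block of the form $-\Delta_A\Delta_B$. ∎

### 4.3 Flattening the Rows

Define
$$t_1=2,\quad t_j=12k\,t_{j-1},\qquad\Lambda_1=4^r,\quad\Lambda_j=32^{r+1}\Lambda_{j-1}^2.$$
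For $|J|=j$, put $h_J(e)=\mu(P_J(e))\cdot\Delta_J^{t_j}(e,e)$. This is nonnegative because $t_j$ is even. We say that $s$ is *flat at level $j$* if $h_J(e)\le\Lambda_j^{t_j}$ for all $e\in\Omega$ and all $J$ of size $j$.

**Lemma 4.4.** *Suppose $s$ is flat at all levels below $j$. Then the rows that violate flatness at level $j$ have $\mu$-measure at most $8^{-r}$.*

*Proof.* It suffices to show that, for $|J|=j$,
$$\|\Delta_J\|_{S_{t_j}}\le4^{-r}\Lambda_j\quad\text{on every block }X\in P_J.\tag{4}$$
Indeed, the $\mu_X$-average of $h_J$ equals the trace of $\Delta_J^{t_j}$ on $X$. By (4), this is at most $16^{-r}\Lambda_j^{t_j}$. Markov's inequality and a union bound over $J$ then give the lemma.

For $j=1$, the operator $\Delta_J$ is a projection of rank at most one on each block, so (4) holds.

Let $j\ge2$, and write $t=t_{j-1}$ and $\Lambda=\Lambda_{j-1}$. Fix $\delta\in(0,1]$. For a nonempty $A\subsetneq J$ of size $i$, let $G_A$ be the part of the spectral decomposition of $\Delta_A$ with eigenvalues $|\lambda|>\delta\Lambda$. Then $G_A$ is block-diagonal with respect to $P_A$, and $\|\Delta_A-G_A\|\le\delta\Lambda$.

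The retained eigenvalues satisfy $|\lambda|\le(\delta\Lambda)^{1-t_i}\lambda^{t_i}$. For $e,f$ in the same $P_A$-block, Cauchy–Schwarz and flatness at level $i$ therefore give
$$|G_A(e,f)|\le(\delta\Lambda)^{1-t_i}\sqrt{\Delta_A^{t_i}(e,e)\,\Delta_A^{t_i}(f,f)}\le\Lambda\delta^{-t}M_A(e,f).$$

Now take $A,B\subsetneq J$ with $A\cup B=J$, and restrict to $X$. By entrywise comparison and Lemma 4.2, $\|G_AG_B\|_{S_{2k}}\le24\Lambda^2\delta^{-2t}$. Also $\|\Delta_A\Delta_B-G_AG_B\|\le2^{r+1}\delta\Lambda\le2\Lambda^2\delta$. Hence, for every $l\ge1$,
$$\sigma_l(\Delta_A\Delta_B)\le2\Lambda^2\delta+24\Lambda^2\delta^{-2t}\,l^{-1/(2k)}.$$
Choosing $\delta=l^{-1/(6kt)}$ gives $\sigma_l(\Delta_A\Delta_B)\le26\Lambda^2l^{-2/t_j}$. Since $t_j\ge24$,
$$\|\Delta_A\Delta_B\|_{S_{t_j}}\le26\Lambda^2\Big(\sum_ll^{-2}\Big)^{1/t_j}\le32\Lambda^2.$$
Lemma 4.3 now gives (4), because $8^r\cdot32\Lambda^2=4^{-r}\Lambda_j$. ∎

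Deleting the violating rows would change the projections and could create new violations. We instead fix all levels at once. The projections are discontinuous in $s$, but the following weaker statement suffices.

**Claim 4.5.** *For all $J$ and $e$, the function $s\mapsto h_J(e)$ is bounded on $[0,1]^\Omega$. It is continuous at every $s$ with $s(e)>0$.*

*Proof.* Boundedness follows from $\|\Delta_J\|\le2^r$. Let $s_l\to s$, and put $Z=\{f:s(f)>0\}$. Each projection $\Pi_I$ is the projection $\Pi(s)$ onto $sV$ for a subspace $V$ that does not depend on $s$.

Take $y$ supported on $Z$. Write $y=sv+z$ with $v\in V$ and $z\perp sV$. Both parts are supported on $Z$. For large $l$, define $z_l=zs/s_l$ on $Z$ and $z_l=0$ elsewhere. Then $z_l\perp s_lV$ and $s_lv+z_l\to y$. Therefore $\Pi(s_l)y\to sv=\Pi(s)y$.

The limit is again supported on $Z$, and all the projections are contractions. So the same convergence holds for every polynomial in the $\Pi_I$. Apply this to $\Delta_J^{t_j}$ and $y=\mathbf 1_e$. ∎

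**Lemma 4.6.** *Some $s\in[0,1]^\Omega$ is flat at every level and satisfies $\sum_e\mu(e)(1-s(e))\le1/8$.*

*Proof.* Let $\mathcal U=\{u\in[0,1]^\Omega:\sum_e\mu(e)u(e)\le8^{-r}\}$. Given $u_1,\dots,u_r\in\mathcal U$, set $s=\prod_j(1-u_j)$ and
$$g_j(e)=s(e)\sum_{|J|=j}\big(h_J(e)-\Lambda_j^{t_j}\big)_+.$$
By Claim 4.5, each $g_j$ is continuous on $\mathcal U^r$.

Map each $u_j$ to the point of $\mathcal U$ nearest to $u_j+g_j$ in $L_2(\mu)$. This is a continuous self-map of the compact convex set $\mathcal U^r$, so it has a fixed point by Brouwer's theorem. At the fixed point, $u_j$ maximizes $\langle g_j,\cdot\rangle$ over $\mathcal U$.

We prove flatness by induction on $j$. Suppose all lower levels are flat, and let $S=\{g_j>0\}$. By Lemma 4.4, $\mathbf 1_S\in\mathcal U$. Thus $\langle g_j,u_j\rangle\ge\langle g_j,\mathbf 1_S\rangle$, which forces $u_j=1$ on $S$. Then $s=0$ on $S$, so $g_j=0$ on $S$. Hence $S$ is empty.

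This gives flatness at level $j$ wherever $s(e)>0$. Where $s(e)=0$, all the subspaces vanish at $e$, so $h_J(e)=0$. Finally, $1-s\le\sum_ju_j$, whose mean is at most $r8^{-r}\le1/8$. ∎

### 4.4 Concluding the Theorem

*Proof of Theorem 1.3.* Fix $s$ from Lemma 4.6 and put $\Lambda=\Lambda_r$. Let $K_j$ be the maximum of 1 and the norms $\|\Pi_J\|_{\infty\to\infty}$ over $|J|\le j$, so that $K_0=1$.

For $|J|=j$, let $D=\mathrm{Id}-\Pi_J+\Delta_J$. The term $\Pi_J$ cancels, so $\|D\|_{\infty\to\infty}\le2^rK_{j-1}$. The operators $\mathrm{Id}-\Pi_J$ and $\Delta_J$ act on orthogonal subspaces, so
$$\Pi_J=\mathrm{Id}-D^{t_j}+\Delta_J^{t_j}.$$
The operator $\Delta_J^{t_j}$ is positive semidefinite and block-diagonal. By flatness, $|\Delta_J^{t_j}(e,f)|\le\Lambda^{t_j}M_J(e,f)$. It follows that $K_j\le3(\Lambda K_{j-1})^{t_j}$, and hence $\Lambda K_j\le(\Lambda K_{j-1})^{2t_j}$.

Since $\log\Lambda\le2^{r-1}(7r+5)$, we obtain
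$$\log(4K_r)\le\log\Lambda\cdot\prod_{j=1}^r2t_j\le2^{r-1}(7r+5)\,4^r(12k)^{r(r-1)/2}.\tag{5}$$

Write $\Pi=\Pi_{[r]}$ and $\ell(e)=\mu(e)\Pi(e,e)\ge0$. Then $\sum_e\ell(e)=\dim V_{[r]}\le rn$. By Lemma 4.1, the rows with $\ell(e)>1/2$ have measure at most $2rn\,m^{-(1-\eta)}\le1/2$. The rows with $s(e)<1/2$ have measure at most $1/4$. Choose a row $e$ of neither kind.

For every $x$, the function $f\mapsto s(f)\langle a_f,x\rangle$ lies in $V_{[r]}$ and is fixed by $\Pi$. Evaluating at $e$ gives
$$(1-\ell(e))\,s(e)\,a_e=\sum_{f\ne e}\Pi(e,f)\mu(f)s(f)\,a_f.$$
So $a_e$ is $4K_r$-dominated by the other vectors. Since $k\le2^{r+1}\eta^{-1}\log\log m$, the bound (5) has the stated form. ∎

*Proof of Corollary 1.4.* The lower bound follows from Theorem 1.1(a) with the parameters of Corollary 1.2.

For the upper bound, put $b=r(r-1)/2$. Apply Theorem 1.3 with
$$\eta=\min\{1/2,(\log n)^{-1/(b+1)}\},\qquad m=\lceil(4rn)^{1/(1-\eta)}\rceil.$$
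For large $n$, both $\log(m/n)$ and $\log K$ are $O((\log n)^{1-1/(b+1)}(\log\log n)^b)$. Since $b+1<r^2$, the claim follows. ∎

## 5 Applications to Sparsifying Energies of Bounded Arity

In this section we prove Theorem 1.5. Write $T=T_r(n)$. All constants may depend on $r$ and $p$.

### 5.1 Finding Dominating Sets

The next lemma uses a standard sampling argument, as in [Cla95].

**Lemma 5.1.** *Any $m$ $r$-sparse vectors in $\mathbb R^n$ have a subfamily of size at most $2Tn(1+\log m)$ that $T$-dominates all of them.*

*Proof.* If at most $2Tn$ vectors remain, take them all. Otherwise, consider any $2Tn$ of them. Fewer than $Tn$ of these fail to be $T$-dominated by the rest, since $Tn$ failures would contradict the definition of $T$.

So a random set of $2Tn-1$ remaining vectors dominates a random further one with probability at least $1/2$. Some such set therefore dominates at least half of the remaining vectors. Add it to the subfamily, discard everything it dominates, and repeat. ∎

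In particular, for linear forms and $p=\infty$, a set of $O(Tn\log m)$ rows achieves distortion $T$. This is the upper bound corresponding to Corollary 1.2.

### 5.2 One Round of Sampling

**Lemma 5.2.** *Consider a $p$-energy of arity $r$ with $m$ terms. Let $\tau\le m$ be a positive integer such that $\delta_0:=rT\tau^{-1/p}\le1$. Then the energy has a $(1\pm O(\delta_0\log^2m))$-sparsifier of size at most $m/2+O(\tau Tn\log m)$.*

*Proof.* By Auerbach's lemma, each term has $r$ linear forms $a_{e,1},\dots,a_{e,r}$ in its own variables such that
$$\max_i|\langle a_{e,i},x\rangle|\le N_e(x)\le\sum_i|\langle a_{e,i},x\rangle|.$$
Apply Lemma 5.1 to all these forms, and set aside the terms that own a selected form. Repeat on what remains, $\tau$ times in total. This gives disjoint sets $U_1,\dots,U_\tau$ of terms, whose union $U$ has size $O(\tau Tn\log m)$. Let $R$ be the set of remaining terms.

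By homogeneity, it suffices to consider $x$ with $\mathcal E(x)\le1$. Let $z$ list the values at $x$ of the forms of $U$. Then $\|z\|_p^p\le r$ and $\|z\|_\infty\le1$.

Each form of $R$ is $T$-dominated by the forms of each $U_b$. Averaging these $\tau$ representations expresses the values of the forms of $R$ as $Wz$, for a fixed matrix $W$ satisfying
$$|W_{gf}|\le T/\tau,\qquad\sum_f|W_{gf}|\le T.$$
Moreover, Hölder's inequality gives
$$\|Wz\|_\infty\le\frac T\tau\sum_b\max_{e\in U_b}N_e(x)\le T\tau^{-1/p}.$$
So the set $\mathcal Y=\{(N_e(x))_{e\in R}:\mathcal E(x)\le1\}$ lies in $[0,\delta_0]^R$.

*Bounding cover sizes.* We claim that for $\delta\in[\delta_0/m,\delta_0]$, the set $\mathcal Y$ contains a $\delta$-net in $\ell_\infty$ whose size has logarithm
$$O\big((\delta_0/\delta)^p\log^2m\big).\tag{6}$$
Let $\zeta=\delta/(6r)$, and let $\lambda$ be a large constant multiple of $\log m$. We simplify $z$ in three steps, each of which changes $Wz$ by at most $\zeta$ in $\ell_\infty$.

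First, replace the entries with $|z_f|<\zeta/T$ by zero. The remaining entries satisfy $\sum_fz_f^2\le r(T/\zeta)^{p-2}$.

Second, keep each remaining entry independently with probability
$$q_f=\min\{1,\lambda T^2z_f^2/(\tau\zeta^2)\},$$
and divide it by $q_f$ if it is kept. In each coordinate of $Wz$, the summands with $q_f<1$ are bounded by $\zeta/\lambda$ and have total variance at most $\zeta^2/\lambda$. By Bernstein's inequality and a union bound, all errors are at most $\zeta$ with probability at least $3/4$. The expected number of kept entries is at most
$$\lambda rT^p/(\tau\zeta^p)=O((\delta_0/\delta)^p\log m).$$
Fix an outcome with errors at most $\zeta$ and at most twice this many entries. Its entries have magnitude at most $m$.

Third, round these entries to multiples of $\zeta/T$, which is at least $1/(6m^2)$.

The logarithm of the number of possible results is bounded by (6). If $x$ and $x'$ give the same result, then $|N_e(x)-N_e(x')|\le N_e(x-x')\le6r\zeta=\delta$ for all $e\in R$. This proves the claim.

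*Choosing signs.* Let $L=\lfloor\log m\rfloor$ and $\delta_j=2^{-j}\delta_0$ for $0\le j\le L$. Given $y\in\mathcal Y$, take a nearest point of the $\delta_j$-net, subtract $\delta_j$ from every entry, and take positive parts. Call the result $y^{(j)}$. Then $y^{(0)}=0$, and $(y-2\delta_j)_+\le y^{(j)}\le y$ entrywise.

For $j\ge1$, the increment $v^{(j)}_e=(y^{(j)}_e)^p-(y^{(j-1)}_e)^p$ satisfies $|v_e^{(j)}|\le4p\delta_jy_e^{p-1}$. Hence $\|v^{(j)}\|_{p/(p-1)}\le4p\delta_j$. By (6), there are at most $\exp(u_j)$ possible increments at step $j$, where $u_j$ is a large constant multiple of $2^{jp}\log^2m$.

By Claim 2.1 and a union bound, there are signs $\xi_e$ such that every increment at every step satisfies
$$\Big|\sum_{e\in R}\xi_ev_e^{(j)}\Big|\le12p\,\delta_ju_j^{1/p}=O(\delta_0\log m).$$
The remainder satisfies $\sum_e\big(y_e^p-(y_e^{(L)})^p\big)\le2p\delta_Lm\le4p\delta_0$. Summing over $j$, we get
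$$\Big|\sum_{e\in R}\xi_ey_e^p\Big|=O(\delta_0\log^2m)\qquad\text{for all }y\in\mathcal Y.$$
Give weight 1 to $U$, weight 2 to the smaller sign class of $R$, and weight 0 to the other class. ∎

### 5.3 Building the Sparsifier

*Proof of Theorem 1.5.* We first remove the dependence on $m$. Divide the terms into at most $n^r$ groups, each depending on a common set of at most $r$ variables. For one group, $N=(\sum_eN_e^p)^{1/p}$ is a norm on a space of dimension at most $r$, after taking the quotient by its kernel.

Let $\delta=\epsilon/(20p)$, and take a $\delta$-net of the unit sphere of $N$ with at most $(3/\delta)^r$ points. By Carathéodory's theorem for cones, a reweighting of at most that many terms gives a seminorm $N'$ equal to $N$ on the net. The maximum $M$ of $N'$ on the sphere satisfies $M\le1+\delta M$, and its minimum is at least $1-\delta M$. Thus $N'\in(1\pm2\delta)N$. At the cost of a factor $1\pm\epsilon/4$ in the energy, we are left with at most $m_0=O((n/\epsilon)^r)$ terms.

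Now set $\tau=\lceil(C_1T\epsilon^{-1}\log^3m_0)^p\rceil$ for a large constant $C_1$. Apply Lemma 5.2 repeatedly while more than $C_2\tau Tn\log m_0$ terms remain, for a large constant $C_2$. This is allowed because reweighted terms are again $p$-th powers of seminorms of arity $r$.

Each round removes at least a quarter of the terms, so there are $O(\log m_0)$ rounds. Each has error $O(\epsilon/(C_1\log m_0))$, so together they cost a factor $1\pm\epsilon/4$. The final size is
$$O\big(nT^{p+1}\epsilon^{-p}\log^{3p+1}(n/\epsilon)\big).$$
Corollary 1.4 completes the proof. ∎
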